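\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Best Arm Identification with Decreasing Variance: \\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit fixed-confidence best arm identification in a Gaussian bandit whose reward variances decay with time, where the learner pays both for waiting and for sampling. The main theorem of Roychowdhury, Reddy, Jagannathan and Moharir asserts that a periodic elimination policy errs with probability at most $\delta$, and bounds its cost. We show that the theorem is false as printed, because the elimination margin is too narrow. We widen the margin by the smallest factor that can work, which is less than $\sqrt2$, and give a short, complete proof for the resulting policy. With probability at least $1-\delta$, it finds the best arm within the claimed cost, with the original constants, up to an unavoidable rounding term. The proof consists of one Gaussian union bound and one chain of elementary inequalities. It uses no confidence intervals for individual arms and solves no equation for the elimination time.
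\end{abstract}

\section{Introduction}
Suppose that $K$ products are on trial, and that the testers' reports grow more accurate the longer the trial runs. A manager who wants to find the best product pays for each report and for each day of delay. Early reports are poor value, but waiting for better ones is costly too.

Roychowdhury, Reddy, Jagannathan and Moharir \cite{source} model this situation as a Gaussian bandit with fixed means and variance $\sigma^2/t$ in round $t$. Their main result \cite[Theorem 2]{source} concerns a policy called Periodic Sampling with Weighted Successive Elimination (PS-WSE), which needs no information about the means. Our aim is to give a proof of this guarantee that is short and omits nothing. To do so, we first have to correct its statement.

\subsection{Analytical Challenges and Contributions}
The proof outline in \cite{source} follows the analysis in \cite{fedelim}. It places a two-sided confidence interval around every arm at every sampling time, and then waits until the radius is small compared with the gap. This leads to a transcendental inequality for the elimination time. Neither the confidence lemma nor the solution of that inequality is proved in \cite{source}, and the lemma turns out to be false. Enlarging the intervals until the union bound applies restores correctness, but raises the leading constant in the cost bound from $6$ to $8$. Our contributions are the following.
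\begin{enumerate}
\item[(a)] We prove the guarantee for PS-WSE, without losing the constant $6$, after multiplying its $r$-th elimination margin by $\sqrt{2r/(r+1)}$ (Theorem~\ref{thm:main}). We track only the lead of the best arm over each rival, and only from below. The squared signal-to-noise ratio of this lead is proportional to $r^2+r$. We bound the two summands by two logarithms, and the gap cancels when they are added. This replaces the transcendental inequality. The entire proof is Section~\ref{sec:mainproof}.

\item[(b)] We show that the statement has to change (Proposition~\ref{prop:false}). The original policy can err with probability greater than $\delta$, and no smaller factor independent of $\delta$ repairs it. The cost bound must also allow for rounding, and it can hold only with high probability, rather than on every run with a correct output. The proof in (a) does not use this proposition.
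\end{enumerate}
For completeness, we also include the guarantee of \cite{source} for a known gap, for which we claim no new argument.

\subsection{Related Works}
The model, both policies and the form of the cost bounds are due to \cite{source}. We know of no other proof or correction of its main theorem. Successive elimination with per-arm confidence intervals is analyzed in \cite{evendar}. In \cite{fedelim}, the authors extend that analysis to federated bandits, and state their cost bounds on an event of probability at least $1-\delta$, as we do. Elimination times in such analyses are often extracted with the Lambert $W$ function; see, for example, \cite{mitra}.

Our tools are classical. Elimination by pairwise differences, with a union bound over the rivals of the best arm, goes back to Paulson \cite{paulson}; see \cite{saad} for a recent use of differences. In \cite{kaufmann}, the authors build on a test of Robbins and compare the difference of two Gaussian means with its standard deviation times the square root of twice an exploration rate. Our corrected margin has this form. Pairing a bound valid at all times with a bound at one deterministic time is familiar from the analysis of UCB in \cite[Chapter 7]{lattimore}. Bounding a logarithm by its tangent is also a standard device. What we add is the counterexample, the exact correction, and the calculation \eqref{eq:key} by which these tools deliver the bound of \cite{source}.

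\section{Problem Setup and Preliminaries}
There are $K\ge2$ arms with unknown means, labeled for the analysis so that $\mu_1>\mu_2\ge\dots\ge\mu_K$. We write $\Delta_j=\mu_1-\mu_j$ and $\Delta=\Delta_2$. The rewards
\[
X_{j,t}\sim\mathcal N(\mu_j,\sigma^2/t),\qquad 1\le j\le K,\quad t\ge1,
\]
are independent, and $\sigma>0$ is known. We regard all of them as drawn in advance, whether or not they are observed.

In each round, a policy $\pi$ observes the rewards of a possibly empty set of arms, and may then stop and output an arm. If it stops in round $\tau_\pi$ after $\eta_\pi$ observations, its cost is
\[
\mathcal C_\pi=\tau_\pi+c\,\eta_\pi,
\]
where $c>0$. For $\delta\in(0,1)$, we write $\pi\in\Pi(\delta)$ if, on every instance, $\pi$ outputs the best arm with probability at least $1-\delta$.

Let $\ln_+y=\max\{\ln y,0\}$, and let $Q(z)$ be the probability that a standard normal variable exceeds $z$. We use the standard bounds
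\begin{equation}\label{eq:tail}
\frac{z}{1+z^2}\,\frac{e^{-z^2/2}}{\sqrt{2\pi}}\le Q(z)\le\frac12e^{-z^2/2},\qquad z\ge0.
\end{equation}
The lower bound is needed only for Proposition~\ref{prop:false}.

\section{Algorithms and Performance Guarantees}
We recall the two policies of \cite{source} and state what holds for each. The proofs are in Section~\ref{sec:proofs}.

\subsection{Known Sub-optimality Gap}
When $\Delta$ is known, put
\[
t_W=\frac{2\sigma}{\Delta}\sqrt{Kc\ln(K/\delta)}.
\]
The policy Wait Then Continuously Sample (WTCS) idles for $w=\lceil t_W\rceil$ rounds. It then observes every arm in each of the next $h=\lceil t_W/(Kc)\rceil$ rounds and outputs the arm with the largest average.

\begin{theorem}\label{thm:wtcs}
For every $\delta\in(0,1)$, WTCS belongs to $\Pi(\delta)$ and has cost $w+(1+Kc)h$.
\end{theorem}

Apart from rounding, this cost is $(2+\frac1{Kc})t_W$. The value $3t_W$ in \cite[Theorem 1]{source} should therefore be read as an upper bound for $Kc\ge1$.

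\subsection{No Side-information about Arm Means}
PS-WSE samples once every $\lambda$ rounds. The choice in \cite{source} is $\lambda=cK$. We allow any positive integer $\lambda$, so $cK$ may be rounded if necessary. After $r$ sampling rounds, the estimate of $\mu_j$ is
\begin{equation}\label{eq:mean}
\hat\mu_j(r)=\frac{2}{r(r+1)}\sum_{i=1}^r i\,X_{j,i\lambda}.
\end{equation}
An arm is discarded when it trails the leader by more than a margin $m_r>0$; see Algorithm~\ref{alg:pswse}.

\begin{algorithm}
\caption{PS-WSE \cite{source} with period $\lambda$ and margins $(m_r)$}\label{alg:pswse}
\begin{algorithmic}[1]
\STATE $S\gets\{1,\dots,K\}$, $r\gets0$
\WHILE{$|S|>1$}
\STATE $r\gets r+1$
\STATE In round $r\lambda$, sample each $j\in S$ and compute \eqref{eq:mean}
\STATE $S\gets\{j\in S:\hat\mu_j(r)\ge\max_{i\in S}\hat\mu_i(r)-m_r\}$
\ENDWHILE
\STATE Output the remaining arm
\end{algorithmic}
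\end{algorithm}

The original margin $a_r$ of \cite{source} and our corrected margin $b_r$ are
\begin{equation}\label{eq:margins}
a_r=\frac{2\sigma}{r\sqrt\lambda}\sqrt{\ln\frac{2Kr^2}{\delta}},
\qquad b_r=\sqrt{\frac{2r}{r+1}}\;a_r.
\end{equation}
To state the cost bound, define, for $j\ge2$,
\[
x_j=\frac{6\sigma}{\Delta_j\sqrt\lambda},\qquad
R_j=x_j\sqrt{\ln_+\frac{Kx_j^2}{\delta}},
\]
and let $B=(\lambda+2c)R_2+c\sum_{j=3}^KR_j$. For $\lambda=cK$,
\begin{align*}
B={}&\frac{6\sigma(cK+2c)}{\Delta}\sqrt{\frac1{cK}\ln_+\frac{36\sigma^2}{c\delta\Delta^2}}\\
&\quad+\sum_{j=3}^K\frac{6c\sigma}{\Delta_j}\sqrt{\frac1{cK}\ln_+\frac{36\sigma^2}{c\delta\Delta_j^2}}.
\end{align*}
This is exactly the bound in \cite[Theorem 2]{source} whenever that bound is a real number.

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$, PS-WSE with margins $(b_r)$ belongs to $\Pi(\delta)$. With probability at least $1-\delta$, it outputs the best arm and
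\begin{equation}\label{eq:cost}
\mathcal C_{\text{PS-WSE}}\le\tfrac{17}{18}B+\lambda+cK.
\end{equation}
On the same event, $\mathcal C_{\text{PS-WSE}}\le B$ if the $R_j$ are positive integers, or if $B\ge18(\lambda+cK)$.
\end{theorem}

The first of these two conditions is implicit in \cite{source}, where $R_j$ is used as a number of samples. The second needs no such convention, and holds once $\delta$ or $\Delta$ is small enough. For $\lambda=cK$ we have $B\le2cKR_2$. Thus, whenever $R_2\ge1$, \eqref{eq:cost} also gives the order claimed in \cite{source}:
\[
\mathcal C_{\text{PS-WSE}}=\mathcal O\left(\frac\sigma\Delta\sqrt{Kc\ln\frac{36\sigma^2}{c\delta\Delta^2}}\right).
\]

The printed theorem differs from Theorem~\ref{thm:main} in three ways. It uses the margins $(a_r)$, it bounds the cost on every run with a correct output, and it has no rounding term. None of these can be retained.

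\begin{proposition}\label{prop:false}
Let $K=2$, $c=1$ and $\lambda=cK=2$.
\begin{enumerate}
\item[(i)] With margins $(a_r)$ and $\delta=16e^{-24}$, PS-WSE errs with probability greater than $1.6\,\delta$ for all sufficiently small $\Delta>0$.
\item[(ii)] Let $\kappa_r>0$ be independent of $\delta$. If PS-WSE with margins $(\kappa_ra_r)$ belongs to $\Pi(\delta)$ for every $\delta$, then $\kappa_r\ge\sqrt{2r/(r+1)}$ for every $r$.
\item[(iii)] For any margins and any $N$, there is a positive probability that the output is correct and the cost exceeds $N$. There are also instances with $B>0$ on which the cost always exceeds $B$.
\end{enumerate}
\end{proposition}

Part (i) also refutes \cite[Lemma 1]{source}, since the best arm is never discarded on the event of that lemma. Part (ii) shows that reading the logarithm in $a_r$ to base $2$ would not help.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:wtcs}}
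This is the argument of \cite{source}, with the variance computed. The policy stops in round $w+h$ with $Kh$ samples, which gives the cost. The difference between the averages of arms $1$ and $j\ge2$ is Gaussian, with mean at least $\Delta$ and variance
\[
\frac{2\sigma^2}{h^2}\sum_{t=w+1}^{w+h}\frac1t\le\frac{2\sigma^2}{hw}\le\frac{\Delta^2}{2\ln(K/\delta)}.
\]
By \eqref{eq:tail}, it is nonpositive with probability at most $\delta/(2K)$. A union bound over $j$ completes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}
For $j\ge2$, let $D_j(r)=\hat\mu_1(r)-\hat\mu_j(r)$. Formula \eqref{eq:mean} defines this lead for every $r$, even after an arm is discarded. It is Gaussian with mean $\Delta_j$ and variance
\[
s_r^2=\frac{8}{r^2(r+1)^2}\sum_{i=1}^r i^2\,\frac{\sigma^2}{i\lambda}=\frac{4\sigma^2}{\lambda r(r+1)}.
\]
Hence $b_r=s_r\beta_r$, where $\beta_r=\sqrt{2\ln(2Kr^2/\delta)}$.

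Give arm $j$ the deadline $n_j=\lfloor\frac{17}{18}R_j\rfloor+1$, and abbreviate $n=n_j$ and $x=x_j$. We have $9n^2\ge8R_j^2$, because $(17/18)^2>8/9$. Also, $y\ge1+\ln y>\ln(2y)$ for all $y>0$. Therefore
\begin{align}
\frac{\Delta_j^2}{s_n^2}=\frac{9n^2}{x^2}+\frac{9n}{x^2}
&>8\ln\frac{Kx^2}{\delta}+8\ln\frac{2n}{x^2}\nonumber\\
&=8\ln\frac{2Kn}{\delta}\nonumber\\
&=2(\beta_1^2+\beta_n^2)\ge(\beta_1+\beta_n)^2.\label{eq:key}
\end{align}
In other words, $\Delta_j-b_n>s_n\beta_1$. Since $Q(\beta_r)\le\delta/(4Kr^2)$ by \eqref{eq:tail}, we obtain
\begin{align}
\mathbb P\big(D_j(n_j)\le b_{n_j}\big)&\le Q(\beta_1)\le\frac{\delta}{4K},\label{eq:late}\\
\mathbb P\big(D_j(r)<-b_r\big)&\le Q(\beta_r)\le\frac{\delta}{4Kr^2},\label{eq:wrong}
\end{align}
where \eqref{eq:wrong} uses only $\Delta_j>0$. Summed over all $j\ge2$ and $r\ge1$, these probabilities total at most $\frac\delta4(1+\frac{\pi^2}6)<\delta$.

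Suppose that none of these events occurs. The absence of the events in \eqref{eq:wrong} means that arm $1$ is never discarded. The absence of those in \eqref{eq:late} then forces each arm $j\ge2$ out by sampling round $n_j$. As $R_j$ is nondecreasing in $x_j$, we have $n_j\le n_2$. So the policy outputs arm $1$ by round $\lambda n_2$, having sampled it at most $n_2$ times, and
\[
\mathcal C_{\text{PS-WSE}}\le(\lambda+2c)n_2+c\sum_{j=3}^Kn_j.
\]
Substituting $n_j\le\frac{17}{18}R_j+1$ gives \eqref{eq:cost}, whose right side is at most $B$ when $B\ge18(\lambda+cK)$. If the $R_j$ are positive integers, then $n_j\le R_j$, and the cost is again at most $B$. \hfill$\blacksquare$

\smallskip
\emph{Remark.} Since $a_r\le b_r$, the same lines prove the cost claim for the \emph{unmodified} policy of \cite{source}. Outside the events in \eqref{eq:late}, which have total probability at most $\delta/4$, every run of that policy that outputs arm $1$ satisfies the cost bounds of Theorem~\ref{thm:main}.

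\subsection{Proof of Proposition \ref{prop:false}}
Fix margins $(m_r)$ and an index $r$. Let $p(\Delta)$ be the probability that the policy outputs arm $2$ within $r$ sampling rounds, where we now allow $\Delta=0$. This is the measure of a fixed subset of $\mathbb R^r$ under the Gaussian law of $(X_{1,i\lambda}-X_{2,i\lambda})_{i\le r}$, so it is continuous in $\Delta$. The policy has stopped by sampling round $r$ whenever $|D_2(r)|>m_r$. At $\Delta=0$, this has probability $2Q(m_r/s_r)$, and the two arms are symmetric. Hence
\begin{equation}\label{eq:lower}
\lim_{\Delta\downarrow0}p(\Delta)=p(0)\ge Q(m_r/s_r).
\end{equation}
For $K=2$, \eqref{eq:margins} gives
\[
\frac{a_r^2}{s_r^2}=\frac{r+1}{r}\ln\frac{4r^2}{\delta}.
\]

For (i), take $r=2$. Then $a_2/s_2=6$, and \eqref{eq:tail} yields
\[
p(0)\ge Q(6)\ge\frac{6e^{-18}}{37\sqrt{2\pi}}=\frac{6e^6}{592\sqrt{2\pi}}\,\delta>1.6\,\delta.
\]

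For (ii), \eqref{eq:lower} forces $Q(\kappa_ra_r/s_r)\le\delta$ for every $\delta$. By \eqref{eq:tail}, $\ln Q(z)\sim-z^2/2$ as $z\to\infty$. Therefore
\[
1\le\lim_{\delta\downarrow0}\frac{\ln Q(\kappa_ra_r/s_r)}{\ln\delta}=\kappa_r^2\,\frac{r+1}{2r}.
\]

For (iii), we may take $N$ to be a positive integer. The vector $(D_2(1),\dots,D_2(N))$ is an invertible triangular transform of independent nondegenerate Gaussians, so its density is positive everywhere. With positive probability, then, $|D_2(r)|<m_r$ for all $r<N$ and $D_2(N)>m_N$. On this event the output is correct and the cost is $4N$. Finally, every run costs at least $\lambda+cK=4$, whereas $B\downarrow0$ as $\Delta\uparrow6\sigma/\sqrt\delta$. \hfill$\blacksquare$

\section{Conclusions and Future Work}
The guarantee for PS-WSE in \cite{source} fails as printed. It holds, with high probability and up to rounding, once the $r$-th margin is multiplied by $\sqrt{2r/(r+1)}$, and already for two arms no smaller factor independent of $\delta$ suffices. Working with the lead of the best arm reduces the proof to the calculation \eqref{eq:key} and a union bound.

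We have not tried to optimize the constant $17/18$ or the dependence of the logarithmic term on the gaps. Nor do we address the question, raised in \cite{source}, of a lower bound on the expected cost of an arbitrary policy in $\Pi(\delta)$.

\end{document}
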